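# Learning Self-Optimized Undirected Networks from Polylogarithmically Many Noisy Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional priors for graph topology learning rest on the premise that a network shaped by a task can be inferred from far fewer signals than it has nodes. We prove a version of this premise in which the learner does not even know the task. Consider an undirected network on $N$ nodes, normalized to spectral radius at most one. It trades a quadratic wiring cost against an arbitrary merit function that involves the adjacency matrix through $K$ matrix-vector products. Welfare in network games and resilience in gene dynamics both have $K=2$. We observe $M$ white Gaussian inputs and the responses of a known, sufficiently regular monotone graph filter, in Gaussian noise of known level $\sigma$. With $\ell=\log(N+M+1/\sigma)$, we show that a single estimator has mean squared error $O(\sigma^2NK\ell/M)$ on all such networks, however dense, as soon as $M\gtrsim K\ell^{11}$. Suboptimal networks incur an additional error proportional to their optimality gap. The rate is optimal up to the factor $\ell$ when $\sigma^2NK\le M$, and without the optimality assumption order $N/\ell$ signals are necessary. The result follows from a general theorem for classes of symmetric matrices that have $K$ parameters per node on every principal submatrix. The guarantees are statistical, and we do not give a polynomial-time estimator.

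## I. Introduction

Inferring a graph from signals on its nodes is a basic problem in signal processing and network science [1], [2]. Each signal may require a separate experiment, so the number of signals $M$ is often much smaller than the number of nodes $N$. Prior information is then indispensable, and the usual choice is sparsity.

Zhang, Liu, Wai and So [3] recently proposed a different source of information. They model a network as the outcome of optimizing a task, such as the welfare of a game or the resilience of a regulatory system, and use the merit of the task as a regularizer. Their experiments show that this *functional prior* improves graph estimates when data are scarce. Their theory concerns the convergence of a bilevel algorithm and the structures favored by the regularizer, and they leave statistical guarantees open. The question underneath is: *how many signals are needed to learn a network, given that it is optimized for something?*

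Two obstacles stand in the way. First, the learner seldom knows the task, as payoffs, interaction functions and equilibria are hidden. A convincing guarantee should hold for all tasks at once. Second, optimized networks may be dense, and their adjacency matrices may have high rank. In fact, for *every* choice of $M\le N/4-1$ inputs, there are two well-separated optimized networks with identical responses (Remark 1). Arguments based on restricted isometry or restricted eigenvalues therefore do not apply.

The closest results concern learning a matrix from its products with vectors. The work [4] treats noisy Gaussian measurements of graphs that are sparse apart from some high-degree nodes, and the work [5] treats several specific algebraic structures. For an arbitrary finite family $\mathcal F$, the work [6] finds a constant-factor approximation from $\tilde O(\sqrt{\log|\mathcal F|})$ exact, adaptively chosen products, and shows that this is tight in general. For a discretization of the optimized networks, this bound is $\tilde O(\sqrt{NK})$. The work [7] shows that the query complexity of a known sparsity pattern is governed by its degeneracy. It asks whether unstructured Gaussian queries suffice for its approximation algorithm, and what can be said about nonlinear families.

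The contributions of this paper are as follows. They concern a known graph filter and observed white Gaussian inputs, as specified in H1 and H2 below.

- We show that every undirected network that is optimized, under a quadratic wiring cost, for an unknown task with $K$ channels can be learned from $K\,\mathrm{polylog}(N,1/\sigma)$ noisy signals (Theorem 1). The task need not be smooth or convex, and it may have many equilibria. The guarantee extends to suboptimal networks through their optimality gap.
- We prove a lower bound showing that, in the small-error regime, both the rate and the number of signals are optimal up to logarithmic factors (Theorem 2). If either optimality or symmetry is dropped, nearly $N$ signals become necessary.
- We identify the reason for the gain. An optimized network has $O(K)$ parameters per node on *each induced subgraph*. We prove the same guarantee for every bounded class of symmetric matrices with this property (Theorem 3). For these classes, the $\tilde O(\sqrt{NK})$ exact adaptive products of [6] are replaced by $\tilde O(K)$ noisy non-adaptive ones. This also gives an information-theoretic answer to the two questions from [7] for such classes, with a constant approximation factor.

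Our estimator comes from a minimax argument. It differs from the bilevel estimator of [3], and we make no claim about the consistency of the latter.

The main tool is a log-determinant formula for the information carried by one signal, valid for every bounded discrete prior with only polylogarithmic losses (Proposition 4). Related formulas for scalar responses appear in the analysis of random linear estimation [8], [9]. Our proof uses stochastic localization [10], [11] and the derivative formulas of [12], [13].

**Notation.** We write $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms, and $\mathrm{dist}$ for Frobenius distance. The entrywise absolute value of $S$ is $|S|$, and $S_{JJ}$ is its principal submatrix on $J\subseteq[N]$. Mutual information, in nats, is $\mathcal I(\cdot\,;\cdot)$. Throughout, $N\ge2$, $K\ge1$ and
$$\ell=\log(N+M+1/\sigma).$$
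The positive constants $C,c$, and those implied by $\lesssim$, depend only on the graph filter and may change between occurrences.

## II. Preliminaries

Let $\mathcal A$ be the cone of symmetric nonnegative $N\times N$ matrices with zero diagonal, and let
$$\mathcal S=\{S\in\mathbb R^{N\times N}: S=S^\top,\ \big\||S|\big\|_2\le1\}.$$
The set $\mathcal S$ is convex and compact. The set $\mathcal A\cap\mathcal S$ consists of the weighted undirected graphs with spectral radius at most one.

**Generation Model.** The graph signals are the responses of a graph filter $H$ to perturbations:
$$x^{(m)}=H(S)\,p^{(m)}+\sigma w^{(m)},\qquad m\in[M].\tag{1}$$

**H1.** *The vectors $p^{(m)},w^{(m)}$ are independent and distributed as $\mathcal N(0,I)$. The pairs $(p^{(m)},x^{(m)})$ are observed, and $\sigma>0$ is known.*

**H2.** *The filter $H(z)=\sum_{j\ge0}h_jz^j$ is known, $\sum_jj^2|h_j|<\infty$, and $H'$ does not vanish on $[-1,1]$.*

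The choice $H(z)=z$ gives the linear measurements of [4]. The choice $H(z)=1/(1-\alpha z)$ with $0<\alpha<1$ gives the response of an interior equilibrium of a linear-quadratic game to shocks in the marginal benefits. The diffusion filter $e^{z/2}$ is also covered.

**Formation Model.** A *task with $K$ channels* consists of a set of states $\mathcal Y$, maps $f_1,\dots,f_K:\mathcal Y\to\mathbb R^N$, a function $F$ with values in $\mathbb R\cup\{+\infty\}$, and a weight $\beta>0$. It defines
$$\Phi(S;y)=F\big(y,Sf_1(y),\dots,Sf_K(y)\big)+\frac\beta2\|S\|_F^2,\qquad \mathcal R(S)=\inf_{y\in\mathcal Y}\Phi(S;y).\tag{2}$$
Here $f_k(y)$ is what the nodes transmit on channel $k$, and $Sf_k(y)$ is what they receive. Equilibrium equations and budgets are imposed by setting $F=+\infty$ when they fail. No regularity is required of $\mathcal Y$, $f_k$ or $F$. The quadratic cost is the one used in the merit function of [3].

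## III. Problem Formulation

We seek one estimator that works for every task with $K$ channels. To measure optimality without reference to a task, define the *excess wiring cost* of $S\in\mathcal A$ by
$$\Gamma_K(S)=\inf_{f_1,\dots,f_K\in\mathbb R^N}\Big(\|S\|_F^2-\min\big\{\|S'\|_F^2: S'\in\mathcal A,\ S'f_k=Sf_k\ \ \forall k\big\}\Big).\tag{3}$$
We call $S$ *$K$-optimized* if $\Gamma_K(S)=0$.

**Proposition 1.** *Let $S\in\mathcal A$, and consider any task with $K$ channels.*

1. *If $\mathcal R(S)$ and $\mathcal R^\star=\inf_{\mathcal A}\mathcal R$ are finite, then $\Gamma_K(S)\le\frac2\beta(\mathcal R(S)-\mathcal R^\star)$.*
2. *If, for some $y$, $\Phi(S;y)$ is finite and $S$ is a local minimizer of $\Phi(\cdot\,;y)$ on $\mathcal A$, then $S$ is $K$-optimized.*
3. *If $S=\sum_{k\le K}(u_kf_k^\top+f_ku_k^\top)$ for some vectors $u_k,f_k$, then $S$ is $K$-optimized.*

The proof is in Appendix A. The undirected versions of both formation models in [3] fit this framework.

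### A. Case Study 1: Network Games

For a generalized linear-quadratic game with interaction function $f$ and marginal benefits $b$, take $f_1(y)=(f(y_i))_i$ and $f_2(y)=\mathbf 1$. Let $F(y,z_1,z_2)=-\mathbf 1^\top y$ if $y=\max\{0,z_1+b\}$ and $z_2$ is the prescribed degree vector, and let $F=+\infty$ otherwise. Minimizing (2) then maximizes welfare net of wiring cost. For race and tournament games, take $f_1(y)=y$ and change the equilibrium equation. In both cases $K=2$, whatever the benefits and interaction functions are.

### B. Case Study 2: Network Dynamics

For Michaelis–Menten dynamics, take $f_1(y)=(y_i^2/(1+y_i^2))_i$ and $f_2(y)=\mathbf 1$. Let $F$ be the negative resilience of $y$ if $y=z_1$ and $\mathbf 1^\top z_2$ equals the weight budget, and $+\infty$ otherwise. Again $K=2$, and multiple equilibria cause no difficulty.

Since $\Gamma_K(tS)=t^2\Gamma_K(S)$ for $t>0$, an optimized network stays optimized after division by a known bound on its spectral radius. Assumption H2 refers to this normalized matrix.

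## IV. Sample Complexity Analysis

Our main result is the following.

**Theorem 1.** *Suppose that H1 and H2 hold and that $M\ge CK\ell^{11}$. There is an estimator $\hat S$, depending only on the data and on $(K,\sigma,H)$, such that*
$$\mathbb E\|\hat S-S\|_F^2\le C\left(\frac{\sigma^2NK\ell}{M}+\Gamma_K(S)\right)\qquad\text{for every }S\in\mathcal A\cap\mathcal S.\tag{4}$$

Define the signal-to-noise ratio per node as $\mathsf{snr}=\|S\|_F^2/(N\sigma^2)$. For a $K$-optimized network, the relative squared error is then $O(K\ell/(M\,\mathsf{snr}))$. This depends on $N$ only through $\ell$, and does not depend on the degrees. Noiseless data are covered by adding arbitrarily small artificial noise, whose level enters the sample requirement only through $\ell$.

The next result, proved in Appendix B, shows that (4) cannot be substantially improved.

**Theorem 2.** *Suppose that H1 and H2 hold and that $K\le N/2$. For every $M\ge1$ and every estimator $\hat S$, there is a $K$-optimized $S\in\mathcal A\cap\mathcal S$ with $\|S\|_F^2\le2$ and*
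$$\mathbb E\|\hat S-S\|_F^2\ge c\min\big\{1,\ \sigma^2N\big(e^{K/(6M)}-1\big)\big\}.$$

Thus the rate in (4) is optimal up to the factor $\ell$ when $\sigma^2NK\le M$. Moreover, the error stays above a constant unless $M\gtrsim K/\log(1+\sigma^{-2})$. Taking $K=\lfloor N/2\rfloor$ shows that unrestricted networks need order $N/\ell$ signals. When $K$ is bounded and $\sigma$ is polynomially small in $N$, self-optimization therefore reduces the sample complexity from nearly linear to polylogarithmic.

**Remark 1 (No uniform identifiability).** Let $N=2n$ and $M+1\le n/2$, and fix any inputs. Choose $u,v\in[-1,1]^n$ orthogonal to $\mathbf 1$ and to the first and second halves of all inputs, respectively. Taking extreme points, we may assume that each has at least $n-M-1$ entries equal to $\pm1$. Put
$$S=\frac1{2n}\begin{pmatrix}0&\mathbf 1\mathbf 1^\top\\ \mathbf 1\mathbf 1^\top&0\end{pmatrix},\qquad E=\frac1{2n}\begin{pmatrix}0&uv^\top\\ vu^\top&0\end{pmatrix}.$$
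Both $S$ and $S+E$ are $2$-optimized members of $\mathcal A\cap\mathcal S$, and $\|E\|_F\ge\|S\|_F/2$. Since $ES=SE=0$ and $Ep^{(m)}=0$, they have identical responses. For odd $N$, add an isolated node. This does not contradict Theorem 1, because $E$ depends on the inputs.

**Remark 2 (Symmetry is needed).** For directed networks, the analogue of Theorem 1 fails already for $K=1$. Order $N/\ell$ signals are then necessary to bring the error below a constant; see Appendix B.

## V. Structural Interpretation

### A. Parameters per Node

Theorem 1 uses only one property of optimized networks.

**Definition 1.** A nonempty class $\mathcal C\subseteq\mathcal S$ has *node complexity at most $K$* if the following holds for every $J\subseteq[N]$ and every integer $n\ge N$. There is a list of at most $n^{K|J|}$ matrices such that, for each $S\in\mathcal C$, the submatrix $S_{JJ}$ is entrywise within $1/n$ of a member of the list.

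This is a nonlinear counterpart of the degeneracy used in [7]. For example, weighted graphs of degeneracy $K$ with unknown support have node complexity $O(K)$. So do matrices generated by a known $1$-Lipschitz kernel from unknown positions in $[0,1]^K$. For optimized networks, define
$$\mathcal O_K=\mathcal S\cap\Big\{\mathsf{Proj}_{\mathcal A}\Big(\sum_{k\le K}(u_kf_k^\top+f_ku_k^\top)\Big):u_k,f_k\in\mathbb R^N\Big\},$$
where $\mathsf{Proj}_{\mathcal A}$ sets the diagonal and the negative entries to zero.

**Proposition 2.** *The class $\mathcal O_K$ has node complexity at most $20K$. Every $S\in\mathcal A\cap\mathcal S$ satisfies $\mathrm{dist}(S,\mathcal O_{K+1})^2\le\Gamma_K(S)$.*

The proof is in Appendix A. Theorem 1 now follows by taking $\mathcal C=\mathcal O_{K+1}$ in the next result.

**Theorem 3.** *Suppose that H1 and H2 hold, that $\mathcal C\subseteq\mathcal S$ has node complexity at most $K$, and that $M\ge CK\ell^{11}$. There is an estimator $\hat S$, depending only on the data and on $(\mathcal C,\sigma,H)$, such that*
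$$\mathbb E\|\hat S-S\|_F^2\le C\left(\frac{\sigma^2NK\ell}{M}+\mathrm{dist}(S,\mathcal C)^2\right)\qquad\text{for every }S\in\mathcal S.$$

### B. Main Ingredients of the Proof

By subtracting $h_0p^{(m)}$ from (1) and rescaling, we assume from now on that $h_0=0$ and $\sum_jj^2|h_j|=1$. This changes $\sigma$ and $\ell$ by at most constant factors. Put $\mu=\min_{[-1,1]}|H'|>0$. For $S,S'\in\mathcal S$,
$$\|H(S)\|_2\le1,\qquad \mu\|S-S'\|_F\le\|H(S)-H(S')\|_F\le\|S-S'\|_F.\tag{5}$$
Indeed, in terms of eigenpairs, $\|H(S)-H(S')\|_F^2=\sum_{i,j}(H(\lambda_i)-H(\lambda'_j))^2\langle v_i,v'_j\rangle^2$. We also set
$$\nu=e^{-3\ell}\le\sigma^2/M.$$

The first ingredient passes from coordinate blocks of $S$ to blocks of $H(S)$ in an arbitrary basis.

**Proposition 3.** *Let $\mathcal C$ have node complexity at most $K$. Fix $S_0\in\mathcal S$, $\varepsilon\in(0,1)$, and $U\in\mathbb R^{N\times k}$ with orthonormal columns. There is a map $q$ on $\mathcal C$, taking at most $\exp(CKk\ell/\varepsilon^2)$ values, such that*
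$$\|U^\top H(S)U-q(S)\|_F^2\le\varepsilon\|S-S_0\|_F^2+C\nu\qquad\text{for all }S\in\mathcal C.$$

For the second ingredient, define the *row covariance* of a random matrix $A$ as $\mathbb E[(A-\mathbb EA)(A-\mathbb EA)^\top]$.

**Proposition 4.** *Let $A$ be a finitely supported random $N\times N$ matrix with $\|A\|_2\le1$ and row covariance $\Sigma$. Let $p,w$ be standard Gaussian vectors, with $A,p,w$ independent. Let $\Sigma^+$ be the row covariance of the posterior of $A$ given $(p,Ap+\sigma w)$. For $0<s\le\sigma^{-2}$,*
$$\log\det(I+s\Sigma)-2\,\mathcal I(A;\sqrt sAp+w\mid p)\le Cs\big(\ell^2\,\mathbb E\|\Sigma^+-\Sigma\|_*+\nu\big).\tag{6}$$

The left side is nonnegative by the Gaussian maximum entropy bound. Hence a signal either changes the posterior covariance appreciably, or is nearly as informative as a Gaussian signal with that covariance.

*Proof sketch of Theorem 3.* It suffices to bound the Bayes risk for every prior. Suppose that the posterior row covariance of $H(S)$ barely changes during a block of $L$ signals, and that it has $k$ eigenvalues above a level $\tau\ge\sigma^2$. By Proposition 3, the corresponding $k\times k$ block of $H(S)$ has a description of length about $Kk$. By Proposition 4, each signal reveals information about this description in proportion to the remaining uncertainty in the rows at level $\tau$. For $L\gg K$, that uncertainty must therefore be small. Summing over levels controls one triangle of the error matrix, and symmetry controls the other. So the covariance keeps changing until the error reaches the claimed bound, and an entropy potential limits how long this can take. The full proof is in Appendices C–E.

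## VI. Conclusions

Under H1 and H2, knowing that an undirected network is optimized for some task with few channels reduces the number of required signals from nearly $N$ to a polylogarithm. The task itself need not be known. Three directions remain open: (i) to find a polynomial-time estimator with this guarantee, or evidence that none exists; (ii) to reduce the exponent $11$, which we have not optimized; and (iii) to treat unknown filters or unobserved inputs.

## Appendix A. Proofs of Structural Results

### A. Proof of Proposition 1

Fix $y$ with $\Phi(S;y)$ finite. The first term of $\Phi(\cdot\,;y)$ is constant on the convex set $\{S'\in\mathcal A:S'f_k(y)=Sf_k(y)\ \forall k\}$. Evaluating at its minimum-norm element gives $\mathcal R^\star\le\Phi(S;y)-\frac\beta2\Gamma_K(S)$. Taking the infimum over $y$ proves part 1.

In part 2, $S$ is a local, hence global, minimizer of $\|\cdot\|_F^2$ on that convex set. In part 3, $S$ is orthogonal to every symmetric matrix that annihilates $f_1,\dots,f_K$, so it attains the minimum in (3). ∎

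### B. Proof of Proposition 2

We use Warren's bound in the form that allows zeros [14], [15]. It implies that $m$ real polynomials of degree at most two in $v$ variables have at most $(16em)^v$ sign patterns in $\{-,0,+\}^m$.

Put $T=\sum_k(u_kf_k^\top+f_ku_k^\top)$. Consider the polynomials $T_{ij}-t/n$ for $i,j\in J$ and $t=0,\dots,n$. There are at most $2n^3$ of them, in $2K|J|$ variables. Members of $\mathcal O_K$ have entries in $[0,1]$, so the sign pattern determines $S_{JJ}$ to within $1/n$. The number of patterns is at most $(32en^3)^{2K|J|}\le n^{20K|J|}$.

Next fix $S\in\mathcal A\cap\mathcal S$ and vectors $f_1,\dots,f_K$. Concatenating Perron vectors of the connected components of $S$ gives an entrywise positive vector $f_{K+1}$ with $Sf_{K+1}\le f_{K+1}$. Let $S'$ be the minimum-norm element of
$$\{S''\in\mathcal A:S''f_k=Sf_k\text{ for }k\le K+1\}.$$
Since $S'f_{K+1}\le f_{K+1}$, we have $S'\in\mathcal S$. The constraints are polyhedral, so there are multipliers $u_k$ for which $S'$ minimizes $\frac12\|S''\|_F^2-2\sum_ku_k^\top S''f_k$ over $\mathcal A$. Completing the square shows that $S'\in\mathcal O_{K+1}$.

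The projection inequality gives $\|S-S'\|_F^2\le\|S\|_F^2-\|S'\|_F^2$. This is at most the expression in parentheses in (3). Taking the infimum over $f_1,\dots,f_K$ completes the proof. ∎

## Appendix B. Proof of Theorem 2

Let $n=\lfloor N/2\rfloor\ge N/3$. Choose disjoint sets $G_1,\dots,G_K\subseteq\{n+1,\dots,2n\}$ of size $g=\lfloor n/K\rfloor$. For $t\in(0,1]$ and $\theta$ uniform on $\{\pm1\}^{n\times K}$, put
$$S_{ij}=S_{ji}=\frac{1+t\theta_{ik}}{2n}\qquad(i\in[n],\ j\in G_k),$$
with all other entries zero. The row sums are at most one and $\|S\|_F^2\le2$. Proposition 1(3), with $f_k=\mathbf 1_{G_k}$, shows that $S$ is $K$-optimized.

The quantity $\rho=\|S-\mathbb ES\|_F^2=t^2Kg/(2n)$ can take any value in $(0,1/4]$. Choose
$$\rho=\min\{1/4,\ \sigma^2N(e^{K/(6M)}-1)\}.$$
Let $\mathcal D$ denote the data. The Gaussian maximum entropy bound and (5) give
$$2\,\mathcal I(\theta;\mathcal D)\le MN\log\Big(1+\frac{\rho}{N\sigma^2}\Big)\le\frac{nK}2.$$
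Independence of the coordinates of $\theta$ and Pinsker's inequality give $\sum_{i,k}\mathbb E\big(\mathbb E[\theta_{ik}\mid\mathcal D]\big)^2\le2\,\mathcal I(\theta;\mathcal D)$. The Bayes risk is therefore at least
$$\rho\Big(1-\frac{2\,\mathcal I(\theta;\mathcal D)}{nK}\Big)\ge\frac\rho2.\qquad∎$$

For Remark 2, take $S=\mathbf 1_{[n]}v^\top$, where $v_{n+j}=(1+\theta_j)/(2n)$ for $j\in[n]$ and the other entries of $v$ vanish. This matrix has minimum norm among all matrices with the same product with $v$, and $\|S\|_2\le1$. Since $S^2=0$, we have $H(S)=h_1S$. Each signal thus depends on $\theta$ only through the scalar $v^\top p^{(m)}$, and carries at most $\frac12\log(1+\sigma^{-2})$ nats. The same argument bounds the Bayes risk below by $\frac14\big(1-M\log(1+\sigma^{-2})/n\big)$.

## Appendix C. Proof of Proposition 3

We combine Maurey's empirical method [16] with importance sampling of matrix products [17]. The sampling is allowed to depend on $S$, since we only count its possible outcomes.

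Fix $S\in\mathcal C$, and put $D=S-S_0$ and $r=\|D\|_F$. If $r=0$, take $q(S)=U^\top H(S_0)U$. If $\varepsilon r^2\ge k$, take $q(S)=0$. So assume $0<r^2<k/\varepsilon$. Let $\tilde H$ be the truncation of $H$ at degree $\lceil e^\ell\rceil$. Then $\|H(S)-\tilde H(S)\|_F^2\le Ne^{-4\ell}\le\nu$.

**Expansion.** Telescoping twice gives
$$S^j-S_0^j=\sum_{a+b=j-1}S_0^aDS_0^b+\sum_{a+b+t=j-2}S_0^aDS^tDS_0^b.$$
Write $U_a=S_0^aU$. Then $U^\top(\tilde H(S)-\tilde H(S_0))U$ is a linear combination of terms $U_a^\top DU_b$ and $U_a^\top DS^tDU_b$. The absolute values of the coefficients sum to at most $\sum_j|h_j|j(j+1)/2\le1$.

**Sampling the outer indices.** Since $\|U_a\|_F^2\le k$, we can fix a probability vector $\pi$, depending only on $U_a$, with
$$\pi_i\ge\max\Big\{\frac{\|U_a^\top e_i\|_2^2}{2k},\frac1{2N}\Big\}.$$
Let $\Omega$ be the average of $k$ independent copies of $e_ie_i^\top/\pi_i$, where $i\sim\pi$. Then $\mathbb E\Omega=I$ and $\|\Omega\|_2\le2N$. For every fixed matrix $Y$,
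$$\mathbb E\|U_a^\top\Omega Y\|_F^2\le\|U_a^\top Y\|_F^2+\frac1k\sum_i\frac{\|U_a^\top e_i\|_2^2\,\|Y^\top e_i\|_2^2}{\pi_i}\le3\|Y\|_F^2.\tag{7}$$
Construct $\Omega'$ from $U_b$ in the same way, independently.

**Sampling the inner factor.** Let $B=S^t$, so that $\||B|\|_2\le1$. Put $\rho_i^2=\|De_i\|_2^2+r^2/N$ and
$$W=\sum_{i,j}|B_{ij}|\rho_i\rho_j\le\sum_i\rho_i^2=2r^2.$$
If $B=0$, set $\hat B=0$. Otherwise, let $\hat B$ be the average of $k$ independent copies of
$$\mathrm{sign}(B_{ij})\frac{W}{\rho_i\rho_j}\,e_ie_j^\top,$$
where $(i,j)$ is drawn with probability $|B_{ij}|\rho_i\rho_j/W$. The scalar weights here lie in $[-2N,2N]$, and $\mathbb E\hat B=B$. Since $\|D\|_2\le2$,
$$\mathbb E\|D\hat BD\|_F^2\le\|DBD\|_F^2+W^2/k\le4r^2+4r^4/k\le8r^2/\varepsilon.\tag{8}$$

**Averaging.** Select each term of the expansion with probability equal to the absolute value of its coefficient. Let $Z$ be $\pm U_a^\top\Omega D\Omega'U_b$ or $\pm U_a^\top\Omega D\hat BD\Omega'U_b$ accordingly, with the sign of the coefficient. With the remaining probability, let $Z=0$. By (7) and (8),
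$$\mathbb EZ=U^\top(\tilde H(S)-\tilde H(S_0))U,\qquad\mathbb E\|Z\|_F^2\le72r^2/\varepsilon.$$
Hence some average of $\lceil144/\varepsilon^2\rceil$ realizations of $Z$ is within squared distance $\varepsilon r^2/2$ of $\mathbb EZ$.

**Counting.** A realization of $Z$ is determined by its type, its sign, the pair $(a,b)$, at most $4k$ sampled indices, at most $k$ scalar weights, and $S_{JJ}$, where $J$ is the set of sampled indices.

Take $n=\lceil e^{7\ell}\rceil$. Round the weights to multiples of $1/n$, and replace $S_{JJ}$ by its approximation from Definition 1. Every factor of $Z$ has operator norm $O(N)$, so $Z$ changes by $O(N^5/n)=O(\sqrt\nu)$ in Frobenius norm. There are at most $\exp(CKk\ell)$ possible rounded realizations.

Let $q(S)$ be $U^\top\tilde H(S_0)U$ plus the average of the rounded realizations. Both claims follow. ∎

## Appendix D. Proof of Proposition 4

We reveal one signal gradually. Let $x_u=uAp+w_u$, where $(w_u)$ is an independent standard Brownian motion in $\mathbb R^N$. Let $\mathcal F_u$ be generated by $p$ and $(x_t)_{t\le u}$. The posterior of $A$ given $\mathcal F_u$ depends only on $(p,x_u)$, which is equivalent to an observation $(p,\sqrt uAp+w)$.

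Let $\Sigma_u$ be the row covariance of this posterior, and define
$$V_u=\mathrm{Cov}(Ap\mid\mathcal F_u),\qquad Q_{j,u}=\mathrm{Cov}(Ae_j,Ap\mid\mathcal F_u),\qquad\Pi_u=\sum_jQ_{j,u}Q_{j,u}^\top.$$
With $s_*=\sigma^{-2}$, we have $\Sigma_0=\Sigma$, and we may identify $\Sigma^+$ with $\Sigma_{s_*}$.

The filtering equation [11] states that $d\,\mathbb E[\xi\mid\mathcal F_u]=\mathrm{Cov}(\xi,Ap\mid\mathcal F_u)\,d\bar w_u$ for functions $\xi$ of $(A,p)$, where $\bar w$ is an $(\mathcal F_u)$-Brownian motion. Itô's formula then gives
$$dV_u=-V_u^2\,du+d(\text{martingale}),\qquad d\Sigma_u=-\Pi_u\,du+d(\text{martingale}).\tag{9}$$
All coefficients are bounded by polynomials in $\|p\|_2$. The I-MMSE formula [12] reads
$$2\,\mathcal I(A;\sqrt sAp+w\mid p)=\int_0^s\mathbb E\,\mathrm{tr}\,V_u\,du.\tag{10}$$

### A. Two Lemmas

The first lemma relates the error on the observed input to the error on a fresh input.

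**Lemma 1.** $\ \mathbb E\Sigma_u-\mathbb EV_u=u\,\mathbb E\big[\Sigma_uV_u+\sum_jQ_{j,u}^2\big]$.

*Proof.* Let $p'$ be an independent copy of $p$. Put
$$z=\begin{pmatrix}Ap\\Ap'\end{pmatrix},\qquad T_\theta=\sqrt u\,\big(\cos\theta\,I,\ \sin\theta\,I\big).$$
Let $m_\theta$ and $\Xi_\theta$ be the conditional mean and covariance of $z$ given $(p,p',T_\theta z+w)$.

Differentiate in $\theta$ with $(A,p,p',w)$ fixed. The Jacobian of the conditional mean with respect to the observation is $\Xi_\theta T_\theta^\top$. So $\dot m_\theta$ equals $\Xi_\theta T_\theta^\top\dot T_\theta z$ plus a function of the conditioning variables, and the latter is orthogonal to $z-m_\theta$. This gives the formula of [13],
$$\frac d{d\theta}\mathbb E\,\Xi_\theta=-\mathbb E\Big[\Xi_\theta\,\frac{d(T_\theta^\top T_\theta)}{d\theta}\,\Xi_\theta\Big].$$
At $\theta=0$, the middle factor is $u\begin{pmatrix}0&I\\I&0\end{pmatrix}$. The lower left block of the right side is therefore $-u\,\mathbb E[\Xi_{22}\Xi_{11}+\Xi_{21}^2]$. Averaging over $p'$ turns it into $-u\,\mathbb E[\Sigma_uV_u+\sum_jQ_{j,u}^2]$.

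On the other hand, $p_\theta=p\cos\theta+p'\sin\theta$ and $p'_\theta=-p\sin\theta+p'\cos\theta$ are independent standard Gaussian vectors, and the observation involves only $p_\theta$. Express $p,p'$ in terms of them. The cross terms are linear in $p'_\theta$ and have mean zero. Hence the lower left block of $\mathbb E\,\Xi_\theta$ equals $\sin\theta\cos\theta\,(\mathbb EV_u-\mathbb E\Sigma_u)$. Comparing derivatives at zero proves the lemma. ∎

The matrix $V_u$ can be very large at exceptional times. The second lemma shows that its time integral nevertheless has small operator norm. It is reminiscent of the logarithmic dimension bounds for the matrix Carleson embedding [18], but we prove it directly.

**Lemma 2.** *Let $\Lambda=\int_0^{s_*}V_u\,du$ and $\gamma=\log(2+s_*\|p\|_2^2)$. Then $\mathbb E[\mathrm{tr}\exp(\Lambda/\gamma)\mid p]\le e^2N$.*

*Proof.* Condition on $p$. Put $b=1+s_*\|p\|_2^2$ and $T_u=I+(s_*-u)V_u$, so that $I\preceq T_u\preceq bI$. By (9),
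$$dT=-VT\,du+\sum_iE_i\,d\bar w_i$$
for bounded symmetric matrices $E_i$. Define
$$R_\lambda=(T+\lambda I)^{-1},\qquad\varphi(T)=\int_0^b\Big(\frac{I}{1+\lambda}-R_\lambda\Big)d\lambda,\qquad F_i=\int_0^bR_\lambda E_iR_\lambda\,d\lambda.$$
Then $\varphi(I)=0$, $\varphi(T)\preceq\gamma I$, and $\int_0^bR_\lambda\,d\lambda\preceq\gamma I$. Since $V$ commutes with $T$, Itô's formula gives
$$d\varphi(T)=-bV(T+bI)^{-1}du-\sum_i\Big(\int_0^bR_\lambda E_iR_\lambda E_iR_\lambda\,d\lambda\Big)du+\sum_iF_i\,d\bar w_i.$$
Here $bV(T+bI)^{-1}\succeq V/2$. Applying the Cauchy–Schwarz inequality to $F_iv=\int_0^bR_\lambda^{1/2}(R_\lambda^{1/2}E_iR_\lambda v)\,d\lambda$ yields
$$F_i^2\preceq\gamma\int_0^bR_\lambda E_iR_\lambda E_iR_\lambda\,d\lambda.$$
Consequently, the process
$$Y_u=\frac1\gamma\Big(\int_0^uV_t\,dt+2\varphi(T_u)\Big)$$
has diffusion coefficients $2F_i/\gamma$ and drift $\preceq-2\gamma^{-2}\sum_iF_i^2$.

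The second derivative of $\mathrm{tr}\,e^Y$ in a symmetric direction $X$ is at most $\mathrm{tr}(e^YX^2)$. This follows, in an eigenbasis of $Y$, from $(e^a-e^{a'})/(a-a')\le(e^a+e^{a'})/2$. Hence $\mathrm{tr}\,e^{Y_u}$ is a supermartingale. Finally, $Y_0\preceq2I$ and $Y_{s_*}=\Lambda/\gamma$. ∎

### B. Proof of (6)

Put $G_u=(I+u\Sigma)^{-1}$ and $g(u)=\mathrm{tr}(\Sigma-\mathbb E\Sigma_u)=\int_0^u\mathbb E\,\mathrm{tr}\,\Pi_t\,dt$. Multiply the identity of Lemma 1 on the left by $G_u$ and take traces:
$$\begin{aligned}\mathrm{tr}(G_u\Sigma)-\mathbb E\,\mathrm{tr}\,V_u&=\mathrm{tr}\big(G_u(\Sigma-\mathbb E\Sigma_u)\big)+u\sum_j\mathbb E\,\mathrm{tr}(G_uQ_{j,u}^2)+u\,\mathbb E\,\mathrm{tr}\big(G_u(\Sigma_u-\Sigma)V_u\big)\\&\le g(u)+ug'(u)+u\,\mathbb E\,\mathrm{tr}\big(G_u(\Sigma_u-\Sigma)V_u\big).\end{aligned}$$
Integrate over $[0,s]$, using (10) and $uG_u=\int_0^uG_t^2\,dt$. The left side of (6) is then at most
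$$sg(s)+\int_0^s\!\!\int_t^s\mathbb E\,\mathrm{tr}\big(G_t^2(\Sigma_u-\Sigma)V_u\big)\,du\,dt.\tag{11}$$

By (9), $\Sigma_u-\Sigma=\mathbb E[\Sigma^+-\Sigma+\int_u^{s_*}\Pi_r\,dr\mid\mathcal F_u]$. Write $\Lambda_{t,r}=\int_t^rV_u\,du$, so that $0\preceq\Lambda_{t,r}\preceq\Lambda$. Since $V_u$ is $\mathcal F_u$-measurable, the inner integral in (11) equals
$$\mathbb E\,\mathrm{tr}\big(G_t^2(\Sigma^+-\Sigma)\Lambda_{t,s}\big)+\mathbb E\int_t^{s_*}\mathrm{tr}\big(G_t^2\,\Pi_r\,\Lambda_{t,\min(r,s)}\big)\,dr.$$
This is at most $\mathbb E[\zeta\|\Lambda\|_2]$, where
$$\zeta=\|\Sigma^+-\Sigma\|_*+\int_0^{s_*}\mathrm{tr}\,\Pi_r\,dr.$$
We have $g(s)\le\mathbb E\zeta\le2\,\mathbb E\|\Sigma^+-\Sigma\|_*$. It thus remains to show that
$$\mathbb E[\zeta\|\Lambda\|_2]\lesssim\ell^2\,\mathbb E\zeta+\nu.\tag{12}$$

Since $0\preceq\Sigma_u\preceq I$ and $\mathrm{tr}\,\Pi_u\le\mathrm{tr}\,\Sigma_u\,\mathrm{tr}\,V_u\le N\|p\|_2^2$, we have $\zeta\le Ne^\gamma$. Lemma 2 gives
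$$\mathbb P\big(\|\Lambda\|_2>\gamma(\ell+2+t)\mid p\big)\le e^{-t}\qquad(t\ge0).$$
If $\|p\|_2^2\le e^{20\ell}$, then $\gamma\le23\ell$. Splitting at $t=50\ell$ gives
$$\mathbb E[\zeta\|\Lambda\|_2\mid p]\le C\ell^2\,\mathbb E[\zeta\mid p]+N\gamma e^{\gamma-50\ell}\le C\ell^2\,\mathbb E[\zeta\mid p]+\nu.$$
For all other $p$, use $\mathbb E[\zeta\|\Lambda\|_2\mid p]\le(\ell+3)Ne^{2\gamma}$. Their total contribution is at most
$$(\ell+3)N\,e^{-20\ell}\,\mathbb E\big[\|p\|_2^2(2+s_*\|p\|_2^2)^2\big]\lesssim\nu.$$
This proves (12), and hence (6). ∎

## Appendix E. Proof of Theorem 3

We may assume that $\mathcal C$ is closed. For each $S\in\mathcal S$, fix a nearest point $S^\flat\in\mathcal C$. Definition 1 with $J=[N]$, together with (5), gives a fixed map $S\mapsto\Theta_0$ that takes at most $\exp(CKN\ell)$ values and satisfies $\|H(S^\flat)-\Theta_0\|_F^2\le\nu$.

Until the last step, $S$ is random with an arbitrary finitely supported prior on $\mathcal S$. Put
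$$A=H(S),\qquad d^2=\mathbb E\,\mathrm{dist}(S,\mathcal C)^2.$$
Let $\mathcal D_t$ denote the first $t$ input-output pairs, and let $\Sigma^{(t)}$ be the posterior row covariance of $A$ given $\mathcal D_t$. For a block length $L$, define
$$\eta=\max_{t\le L}\mathbb E\|\Sigma^{(t)}-\Sigma^{(0)}\|_*.$$

### A. Information about a Short Description

**Lemma 3.** *Let $\Theta$ be a function of $S$, and put $B=\mathbb E[A\mid\Theta]-\mathbb EA$. For every $\tau\ge\sigma^2$,*
$$\mathbb E\,\mathrm{tr}\big((I+\Sigma^{(0)}/\tau)^{-1}BB^\top\big)\le\frac{2\tau}L\,\mathcal I(\Theta;\mathcal D_L)+C(\ell^2\eta+\nu).$$

*Proof.* Fix $t<L$, and write $s=1/\tau$ and $p=p^{(t+1)}$. Adding independent noise to $x^{(t+1)}$ and rescaling produces $\tilde x=\sqrt sAp+\tilde w$, with $\tilde w$ standard Gaussian. Data processing and the chain rule give
$$\mathcal I(\Theta;\mathcal D_{t+1}\mid\mathcal D_t)\ge\mathcal I(A;\tilde x\mid\mathcal D_t,p)-\mathcal I(A;\tilde x\mid\mathcal D_t,p,\Theta).$$

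Apply Proposition 4 to the posterior given $\mathcal D_t$. The map $X\mapsto\log\det(I+sX)$ is $s$-Lipschitz in nuclear norm on positive semidefinite matrices. Therefore
$$2\,\mathcal I(A;\tilde x\mid\mathcal D_t,p)\ge\log\det(I+s\Sigma^{(0)})-Cs(\ell^2\eta+\nu).$$

The vector $\tilde x-\sqrt s\,\mathbb E[A\mid\Theta]\,p$ has second-moment matrix $I+s\Sigma^{(0)}-s\,\mathbb EBB^\top$. The Gaussian maximum entropy bound and concavity of $\log\det$ yield
$$2\,\mathcal I(A;\tilde x\mid\mathcal D_t,p,\Theta)\le\log\det(I+s\Sigma^{(0)})-s\,\mathbb E\,\mathrm{tr}\big((I+s\Sigma^{(0)})^{-1}BB^\top\big).$$
Subtract the two bounds and sum over $t$. ∎

### B. An Entropy Potential

For $0\preceq X\preceq I$, put $\Psi(X)=\mathrm{tr}(X-X\log X)$. Splitting the eigenvalues at $e^{-8\ell}$ and using $\lambda\log(1/\lambda)\le\sqrt\lambda$ gives
$$0\le\Psi(X)\le9\ell\,\mathrm{tr}X+\nu.\tag{13}$$

**Lemma 4.** $\ \eta^2\le4\,\mathrm{tr}\,\Sigma^{(0)}\,\big(\Psi(\Sigma^{(0)})-\mathbb E\Psi(\Sigma^{(L)})\big)$.

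*Proof.* Let $X=\Sigma^{(t)}$ and $Y=\Sigma^{(0)}$. The law of total covariance gives $\mathbb EX\preceq Y\preceq I$, so we may work on the range of $Y$. Define $\mathrm{KL}(X\|Y)=\mathrm{tr}(X\log X-X\log Y-X+Y)$. Then
$$\mathbb E\,\mathrm{KL}(X\|Y)=\Psi(Y)-\mathbb E\Psi(X)+\mathrm{tr}\big((Y-\mathbb EX)\log Y\big)\le\Psi(Y)-\mathbb E\Psi(X).$$

This relative entropy does not increase when both matrices are replaced by their diagonals in an orthonormal basis [19]. Use an eigenbasis of $X-Y$, the scalar bound $a\log(a/b)-a+b\ge(a-b)^2/(2(a+b))$, and the Cauchy–Schwarz inequality. This gives the Pinsker-type bound
$$\|X-Y\|_*^2\le2(\mathrm{tr}X+\mathrm{tr}Y)\,\mathrm{KL}(X\|Y).$$
A second use of Cauchy–Schwarz gives $(\mathbb E\|X-Y\|_*)^2\le4\,\mathrm{tr}Y\,(\Psi(Y)-\mathbb E\Psi(X))$. The first display, applied conditionally to consecutive times, shows that $\mathbb E\Psi(\Sigma^{(t)})$ is nonincreasing. The lemma follows. ∎

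### C. Progress over One Block

**Proposition 5.** *There is an integer $L\lesssim K\ell^3$, independent of the prior, such that*
$$\mathrm{tr}\,\Sigma^{(0)}\lesssim\frac{\sigma^2}L\,\mathcal I(\Theta_0;\mathcal D_L)+\ell^6\big(\Psi(\Sigma^{(0)})-\mathbb E\Psi(\Sigma^{(L)})\big)+d^2+\ell\nu.$$

*Proof.* Put $\Delta=A-\mathbb EA$ and $R^2=\mathrm{tr}\,\Sigma^{(0)}=\mathbb E\|\Delta\|_F^2$. Fix an orthonormal eigenbasis of $\Sigma^{(0)}$, with eigenvalues $\lambda_i\le1$. Let $\tau_n=2^n\sigma^2$ for $0\le n\le\lceil3\ell\rceil$; the last of these levels is at least one. Define $J'_0=\{i:\lambda_i\le\tau_0\}$ and $J_0=[N]$, and for $n\ge1$,
$$J'_n=\{i:\tau_{n-1}<\lambda_i\le\tau_n\},\qquad J_n=\{j:\lambda_j>\tau_{n-1}\}.$$
Let $\|X\|_{(n)}$ be the Frobenius norm of the block $J'_n\times J_n$ of $X$ in this eigenbasis. These blocks are disjoint, and they contain every pair $(i,j)$ with $\lambda_i\le\lambda_j$. Since $\Delta$ is symmetric,
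$$R^2\le2\sum_n\mathbb E\|\Delta\|_{(n)}^2.\tag{14}$$

For $n\ge1$ with $J_n\ne\emptyset$, apply Proposition 3 with $S_0=\mathbb ES$ and the eigenvectors indexed by $J_n$. Put $\Theta_n=q(S^\flat)$. Then
$$\mathcal I(\Theta_n;\mathcal D_L)\lesssim K|J_n|\ell/\varepsilon^2.\tag{15}$$
Applying (5) to two independent copies of $S$ gives $\mathbb E\|S-S_0\|_F^2\le R^2/\mu^2$. Hence $\mathbb E\|S^\flat-S_0\|_F^2\lesssim d^2+R^2$.

For each nonempty block, including $n=0$, put $B_n=\mathbb E[A\mid\Theta_n]-\mathbb EA$. By orthogonality,
$$\mathbb E\|\Delta\|_{(n)}^2=\mathbb E\|B_n\|_{(n)}^2+\mathbb E\big\|A-\mathbb E[A\mid\Theta_n]\big\|_{(n)}^2.$$
Since $\lambda_i\le\tau_n$ on $J'_n$, Lemma 3 bounds the first term by
$$\frac{4\tau_n}L\,\mathcal I(\Theta_n;\mathcal D_L)+C(\ell^2\eta+\nu).$$
The conditional mean predicts the block at least as well as $\Theta_n$ itself does. So the second term is at most
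$$2\,\mathbb E\|A-H(S^\flat)\|_{(n)}^2+C\varepsilon(d^2+R^2)+C\nu.$$

Disjointness of the blocks and (5) give $\sum_n\mathbb E\|A-H(S^\flat)\|_{(n)}^2\le d^2$. Also,
$$\sum_{n\ge1}\tau_n|J_n|\le\sum_j\ \sum_{n\ge1:\,\tau_n<2\lambda_j}\tau_n\le4R^2.$$
Inserting these bounds and (15) into (14), we obtain
$$R^2\le\frac{8\sigma^2}L\,\mathcal I(\Theta_0;\mathcal D_L)+C\Big(\frac{K\ell}{\varepsilon^2L}+\ell\varepsilon\Big)R^2+C\big(\ell^3\eta+(1+\ell\varepsilon)d^2+\ell\nu\big).$$
Choose $\varepsilon=c/\ell$, and then $L=\lceil C'K\ell^3\rceil$, so that the coefficient of $R^2$ on the right is at most $1/4$. By Lemma 4,
$$C\ell^3\eta\le R^2/4+C''\ell^6\big(\Psi(\Sigma^{(0)})-\mathbb E\Psi(\Sigma^{(L)})\big).$$
Rearranging proves the proposition. ∎

### D. Completing the Proof

Let $m_j=\mathbb E\,\mathrm{tr}\,\Sigma^{(jL)}$. This sequence is nonincreasing, and $m_0\le N$. Suppose that $(a+n)L\le M$. Apply Proposition 5 to the posterior given $\mathcal D_{jL}$, take expectations, and sum over $j=a,\dots,a+n-1$.

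The map $\Theta_0$ is the same in every block, so the information terms sum to at most $CKN\ell$. The potential terms telescope. By (13),
$$n\,m_{a+n}\lesssim\frac{\sigma^2KN\ell}L+\ell^7m_a+\ell^6\nu+n(d^2+\ell\nu).$$
Recall that $\nu\le\sigma^2/M$. Hence there is an integer $n_0\lesssim\ell^7$ such that, for $n\ge n_0$,
$$m_{a+n}\le\frac{n_0}{3n}\,m_a+C\Big(\frac{\sigma^2KN\ell}{nL}+d^2\Big).\tag{16}$$

Let $\bar n=\lfloor M/L\rfloor$ and $r=\lceil4\ell\rceil$. The condition $M\ge CK\ell^{11}$ ensures that $\bar n\ge2rn_0$. Apply (16) $r$ times with $n=n_1:=\lfloor\bar n/(2r)\rfloor$. Since $3^{-r}N\le\nu$,
$$m_{rn_1}\lesssim\frac{\sigma^2KN\ell^2}M+d^2.$$
Apply (16) once more, with $a=rn_1$ and $n=\lfloor\bar n/2\rfloor\ge\ell n_0$. This gives
$$\mathbb E\,\mathrm{tr}\,\Sigma^{(M)}\lesssim\frac{\sigma^2KN\ell}M+d^2.$$
Now apply (5) to two independent posterior draws. For every finitely supported prior, we conclude that
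$$\mathbb E\Big[\big\|\mathbb E[S\mid\mathcal D_M]-S\big\|_F^2-C\,\mathrm{dist}(S,\mathcal C)^2\Big]\le\frac{C\sigma^2KN\ell}M.\tag{17}$$

Finally, we use Fan's minimax theorem [20] in the following form. Let a real function be convex and lower semicontinuous in a variable ranging over a compact convex set, and concave in a variable ranging over a convex set. Then the minimum over the first variable commutes with the supremum over the second.

Estimators with values in $\mathcal S$ form a convex, weak-$*$ compact subset of $L^\infty(\mathbb R^{2NM};\mathbb R^{N\times N})$. The data have a density for each $S$, so the risk is convex and weak-$*$ lower semicontinuous in the estimator. The average of the risk minus $C\,\mathrm{dist}(S,\mathcal C)^2$ is linear in the prior. By (17), a single estimator therefore satisfies the same bound for all finitely supported priors. Taking point masses proves Theorem 3. ∎
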